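# THE PARETO CURVE THEOREM FOR GAUGE CONSTRAINTS: A PROOF WITHOUT MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi(\tau)$ be the infimum of $\|b-Ax\|_2$ over the vectors $x$ whose gauge is at most $\tau$. Van den Berg and Friedlander showed that $\phi$ is convex and nonincreasing. They also showed that it is continuously differentiable, with an explicit derivative, for $\tau>0$ until it reaches the unconstrained least-squares value. We obtain all of these statements by placing $\phi$ between the two sides of one Cauchy–Schwarz inequality. The proof applies to every gauge and uses no multipliers, conjugates, or duality theorem. It extends to gauge misfits that are differentiable away from the origin. We also correct the accuracy condition in an accompanying result on the local rate of inexact Newton iterations.

**Key words.** Pareto curve, gauge function, value function, basis pursuit, Newton's method

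**AMS subject classifications.** 90C25, 90C31, 65K05

## 1. Introduction

A sparse vector or a low-rank matrix is often recovered from noisy linear measurements by solving

$$\underset{x}{\text{minimize}}\quad \kappa(x)\quad\text{subject to}\quad \|b-Ax\|_2\le\sigma, \tag{P$_\sigma$}$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $\kappa$ is, for example, the 1-norm or the nuclear norm. Van den Berg and Friedlander [6, 7] reduce this problem to a scalar equation, which they solve by Newton's method. Their method rests on the main theorem of [7], Theorem 2.1, which describes the curve of best trade-offs between $\kappa$ and the misfit. This paper gives an elementary proof of that theorem. All citations of [7] refer to the January 2010 technical report.

**1.1. The trade-off problem.** Throughout, $\kappa:\mathbb R^n\to[0,\infty]$ is a *gauge*: it is convex, $\kappa(0)=0$, and $\kappa(tx)=t\kappa(x)$ for $t>0$. Its polar is

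$$\kappa^\circ(u):=\sup\{u^Tx\mid\kappa(x)\le1\}.$$

The *Pareto curve* is the graph of

$$\phi(\tau):=\inf\{\|b-Ax\|_2\mid\kappa(x)\le\tau\},\qquad\tau\ge0, \tag{L$_\tau$}$$

and the scalar equation is $\phi(\tau)=\sigma$. Note that $0\le\phi\le\|b\|_2$. With the convention $\inf\emptyset=\infty$, set

$$\bar\tau:=\inf\{\tau\ge0\mid\phi(\tau)=\inf_x\|b-Ax\|_2\},$$

so that $\phi>0$ on $(0,\bar\tau)$.

The matrix $A$ is arbitrary. The gauge may take infinite values, may vanish at nonzero points, and need not be closed. We do not require (L$_\tau$) to have a solution.

**1.2. Approach.** Suppose for the moment that $x_\tau$ solves (L$_\tau$) for some $\tau>0$, with nonzero residual. Let $y$ be the normalized residual and let $p=Ax_\tau/\tau$. We show that

$$y^T(b-tp)\le\phi(t)\le\|b-tp\|_2\qquad(t>0),$$

with equality at $t=\tau$. The left side is a supporting line, which gives convexity. The two sides are tangent, which gives differentiability and the value of the derivative.

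**1.3. Related work.** The theorem was proved for the 1-norm in [6] and for gauges in [7]. The proof in [7] derives a Lagrange dual through conjugate functions and shows that the multiplier is unique. It then invokes two general results: multipliers correspond to subgradients of the value function [8], and a convex function with a unique subgradient is differentiable [13, Theorem 25.1]. Convexity has a separate proof, and more general misfits are deferred to the thesis [5]. Aravkin, Burke, and Friedlander [3] use conjugate duality to compute subdifferentials for a much wider class of value functions.

The closest geometric treatment known to us is the lemma on the distance to a dilated set in the appendix of Amelunxen et al. [1]. It concerns the squared distance to dilates of a compact convex set, and reduces differentiability, by rescaling, to the differentiability theorem for the squared distance to a fixed convex set. We also view $\phi$ as the distance to a dilated set, but do not need that theorem.

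Both of our bounds have precedents. Touching a value function with a smooth function built from one optimal solution is the envelope argument of Benveniste and Scheinkman [4]; see also Milgrom and Segal [12]. Its two-sided form is the sandwich lemma of Clausen and Strub [9]. Our lower bound is the dual objective of [7], and such affine minorants drive the level-set methods in [2, 11]. Our contribution is to pair the two bounds so that a single inequality, verified directly, yields the whole theorem. None of the cited results is used in the proofs.

**1.4. Outline.** Sections 2.1 and 2.2 contain the complete proof of the main theorem. Section 2.3 treats general misfits, and section 2.4 reviews what the argument requires. Section 3 applies the result to root finding. There we show that the rate claimed in [7, Theorem 3.4] fails under its stated hypotheses, and prove a corrected version.

## 2. The Pareto curve

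Apart from calculus and the Cauchy–Schwarz inequality, the main proof needs only the fact that a nonempty closed subset of $\mathbb R^m$ contains a shortest vector.

**2.1. The scaled subproblem.** Let $C$ be the closure of $\{Ax\mid\kappa(x)\le1\}$. This set is convex and contains the origin. By homogeneity of $\kappa$, and because taking a closure does not change the infimum or supremum of a continuous function,

$$\phi(t)=\inf_{c\in C}\|b-tc\|_2\quad(t>0),\qquad\qquad\kappa^\circ(A^Ty)=\sup_{c\in C}y^Tc. \tag{2.1}$$

Fix $\tau>0$, and let $r_\tau=b-\tau p$, with $p\in C$, be any shortest vector in $b-\tau C$. If $x_\tau$ solves (L$_\tau$), then $b-Ax_\tau$ is such a vector. Put $y=r_\tau/\|r_\tau\|_2$, or $y=0$ if $r_\tau=0$.

For $c\in C$, the segment from $p$ to $c$ lies in $C$, so $\|r_\tau-s\tau(c-p)\|_2^2$ is minimized over $s\in[0,1]$ at $s=0$. Its derivative there, $-2\tau r_\tau^T(c-p)$, is therefore nonnegative. Hence

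$$y^Tp=\max_{c\in C}y^Tc=\kappa^\circ(A^Ty). \tag{2.2}$$

It follows that $\|b-tc\|_2\ge y^T(b-tc)\ge y^T(b-tp)$ for all $c\in C$ and $t>0$. Since $p\in C$, (2.1) now gives

$$y^T(b-tp)\le\phi(t)\le\|b-tp\|_2\qquad(t>0), \tag{2.3}$$

and at $t=\tau$ all three terms equal $\|r_\tau\|_2$.

**2.2. Convexity and differentiability.** The main theorem can be read off from (2.3).

**Theorem 2.1** (van den Berg and Friedlander [7, Theorem 2.1]). *Let $\kappa$ be any gauge.*

(a) *On $[0,\infty)$, $\phi$ is nonincreasing and convex.*

(b) *On $(0,\bar\tau)$, $\phi$ has a continuous derivative, given by*

$$\phi'(\tau)=-\kappa^\circ(A^Tr_\tau)/\|r_\tau\|_2.$$

*Here $r_\tau$ is a shortest vector in $b-\tau C$. In particular, one may take $r_\tau=b-Ax_\tau$ for any solution $x_\tau$ of* (L$_\tau$).

*Proof.* (Part a) The feasible sets are nested, so $\phi$ is nonincreasing. In particular $\phi(0)\ge\phi(t)$, and letting $t\downarrow0$ extends the left inequality in (2.3) to $t=0$. Given distinct $t_1,t_2\ge0$ and $\beta\in(0,1)$, use that inequality with $\tau=\beta t_1+(1-\beta)t_2>0$ to get

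$$\beta\phi(t_1)+(1-\beta)\phi(t_2)\ge y^T(b-\tau p)=\phi(\tau).$$

(Part b) For $\tau\in(0,\bar\tau)$ we have $r_\tau\ne0$, so both outer terms of (2.3) have derivative $-y^Tp$ at $t=\tau$. The difference quotients of $\phi$ at $\tau$ lie between theirs. Thus $\phi'(\tau)=-y^Tp$, which by (2.2) is the stated formula. Finally, for small $h>0$ and $t$ near $\tau$, convexity gives

$$\frac{\phi(t)-\phi(t-h)}{h}\le\phi'(t)\le\frac{\phi(t+h)-\phi(t)}{h}.$$

Letting $t\to\tau$ and then $h\downarrow0$ shows that $\phi'(t)\to\phi'(\tau)$. ∎

**2.3. General misfits.** The same argument proves the extension that is stated without proof in [7]. The gradient of the misfit takes the place of the normalized residual.

**Theorem 2.2** (cf. [7, Theorem 2.2]). *Let $\kappa$ be any gauge, and let $\rho$ be a gauge on $\mathbb R^m$ that is differentiable (in particular, finite) at every nonzero point. Define $\phi$ and $\bar\tau$ with $\rho(b-Ax)$ in place of $\|b-Ax\|_2$. Then $\phi$ is nonincreasing and convex on $[0,\infty)$, and continuously differentiable on $(0,\bar\tau)$. For $\tau\in(0,\bar\tau)$, the problem*

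$$\underset{z}{\text{maximize}}\quad b^Tz-\tau\kappa^\circ(A^Tz)\quad\text{subject to}\quad\rho^\circ(z)\le1 \tag{2.4}$$

*has a unique solution $y_\tau$, and $\phi'(\tau)=-\kappa^\circ(A^Ty_\tau)$.*

*Proof.* The function $\rho$ is continuous away from the origin and, by homogeneity, at the origin. Thus (2.1) holds with $\rho$ in place of the norm. Fix $\tau>0$. If $\phi(\tau)=0$, the zero function is a supporting line at $\tau$, which is all that the convexity argument needs. Assume therefore that $\phi(\tau)>0$.

We first check that $\rho$ attains its infimum on the closed convex set $R=b-\tau C$. If it does not, there is a minimizing sequence $v_j\in R$ with $\|v_j\|_2\to\infty$ and $v_j/\|v_j\|_2\to d\neq0$. Then $\rho(d)=0$, so $d$ minimizes $\rho$ and $\nabla\rho(d)=0$. Because $b\in R$, the point $b+sd=\lim_j\,[\,b+s(v_j-b)/\|v_j\|_2\,]$ belongs to $R$ for each $s>0$. This gives the contradiction

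$$\phi(\tau)\le\rho(b+sd)=s\,[\rho(d+b/s)-\rho(d)]\to\nabla\rho(d)^Tb=0\qquad(s\to\infty).$$

Now let $r=b-\tau p$, with $p\in C$, be a minimizer. Then $r\ne0$, and we set $y=\nabla\rho(r)$. Homogeneity gives $y^Tr=\rho(r)$, and convexity then gives

$$\rho(v)\ge\rho(r)+y^T(v-r)=y^Tv\qquad\text{for all }v.$$

This replaces the Cauchy–Schwarz inequality. Differentiating $\rho(r-s\tau(c-p))$ at $s=0$ yields (2.2) as before, and so

$$y^T(b-tp)\le\phi(t)\le\rho(b-tp)\qquad(t>0),$$

with equality at $t=\tau$. The proof of Theorem 2.1 now applies unchanged, and $\phi'(\tau)=-\kappa^\circ(A^Ty)$.

It remains to identify $y$ with $y_\tau$. By homogeneity, $\rho^\circ(z)\le1$ if and only if $z^Tv\le\rho(v)$ for all $v$. Hence $y$ is feasible for (2.4), and every feasible $z$ satisfies

$$b^Tz-\tau\kappa^\circ(A^Tz)\le z^T(b-\tau p)\le\rho(r).$$

Equality holds throughout for $z=y$. Conversely, if it holds for $z$, then the nonnegative function $v\mapsto\rho(v)-z^Tv$ vanishes at $r$, and therefore $z=\nabla\rho(r)=y$. ∎

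**2.4. What the argument requires.** The proof of Theorem 2.1 examines one minimizer at one value of $\tau$. It never needs to know that the optimal residual is unique, that it varies continuously with $\tau$, or that the constraint $\kappa(x)\le\tau$ is active. Finiteness of the slope is part of (2.2), even when $\kappa^\circ$ takes infinite values nearby. Dual attainment and the absence of a duality gap, on which a multiplier proof is built, appear here only afterwards, in the last paragraph of section 2.3.

Homogeneity is what allows one set $C$ to serve for all $t>0$, and it cannot simply be dropped, as observed in [7, section 2.3]. For instance, with $A=1$, $b=3$, and the convex function $\max\{|x|,2|x|-1\}$ in place of $\kappa$, the slope of $\phi$ jumps from $-1$ to $-1/2$ at $\tau=1$.

## 3. Root finding with inexact subproblem solutions

We return to the 2-norm and consider Newton's method for $\phi(\tau)=\sigma$ when (L$_\tau$) is solved only approximately. We write $a_k=o(b_k)$ if $|a_k|\le\gamma_kb_k$ for all large $k$, where $\gamma_k\to0$.

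**3.1. The iteration.** Given $\tau_k\ge0$, the method of [7, section 3] takes a point $x_k$ with $\kappa(x_k)\le\tau_k$ and computes

$$\bar\phi_k=\|b-Ax_k\|_2,\qquad y_k=\frac{b-Ax_k}{\bar\phi_k},\qquad\lambda_k=\kappa^\circ(A^Ty_k),\qquad\tau_{k+1}=\tau_k+\frac{\bar\phi_k-\sigma}{\lambda_k}. \tag{3.1}$$

We call the iteration *well defined* if $\tau_k\ge0$, $\bar\phi_k>0$, and $0<\lambda_k<\infty$ for all $k$. The accuracy of $x_k$ is measured by the absolute and relative gaps

$$\delta_k=\bar\phi_k-(b^Ty_k-\tau_k\lambda_k),\qquad\eta_k=\delta_k/\bar\phi_k.$$

Theorem 3.4 of [7] assumes that $A$ has full rank, that $\kappa$ is finite with no directions of recession, and that $\tau_k\to\tau^*\in(0,\bar\tau)$. It asserts that $\eta_k\to0$ then makes the convergence superlinear. This condition is too weak.

**Example 3.1.** Take $m=n=1$, $A=1$, $b=2$, $\sigma=1$, and $\kappa(x)=|x|$. Then $\bar\tau=2$ and $\phi(\tau)=2-\tau$ on $[0,2]$. Let

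$$\tau_k=1+\frac1{k+2},\qquad x_k=\tau_k-\frac1{k+3}.$$

Each $x_k$ is feasible, $\bar\phi_k=2-x_k\ge5/6$, and $y_k=\lambda_k=1$. The update (3.1) gives $\tau_k+1-x_k=\tau_{k+1}$, as required. Moreover $\delta_k=1/(k+3)$, so $\eta_k\to0$. The iterates converge to $\tau^*=1$, but $(\tau_{k+1}-1)/(\tau_k-1)\to1$.

The proof in [7] compares the error in the Newton equation with $\phi(\tau_k)$. The criterion of Dembo, Eisenstat, and Steihaug [10], which it invokes, requires comparison with $|\phi(\tau_k)-\sigma|$.

**3.2. Local convergence rate.** Measuring the gap on the scale suggested by [10] restores the conclusion. The hypothesis $\phi'(\tau^*)\ne0$ below is automatic when $\kappa$ is finite. In that case $\phi$ eventually reaches the least-squares value, so no point of $(0,\bar\tau)$ minimizes the convex function $\phi$.

**Theorem 3.2.** *Suppose that* (3.1) *is well defined, that $\tau_k\to\tau^*\in(0,\bar\tau)$ with $\phi'(\tau^*)\ne0$, and that $\eta_k\to0$. Put $e_k=\tau_k-\tau^*$ and $\epsilon_k=\bar\phi_k-\phi(\tau_k)$. Then $\phi(\tau^*)=\sigma$, and*

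$$e_{k+1}=o(|e_k|)\quad\text{if and only if}\quad\epsilon_k=o(|e_k|).$$

*In particular, the convergence is superlinear if $\delta_k=o(|\bar\phi_k-\sigma|)$.*

*Proof.* By (2.1) and the Cauchy–Schwarz inequality,

$$\phi(t)\ge b^Ty_k-t\lambda_k=\bar\phi_k-\delta_k-(t-\tau_k)\lambda_k\qquad(t>0). \tag{3.2}$$

For large $k$ we may take $t=\tau_k$, which together with feasibility of $x_k$ gives $(1-\eta_k)\bar\phi_k\le\phi(\tau_k)\le\bar\phi_k$. Hence $\bar\phi_k\to\phi(\tau^*)$ and $0\le\epsilon_k\le\delta_k\to0$. Taking $t=\tau_k\pm h$ in (3.2), with $h>0$ small, gives

$$\frac{\bar\phi_k-\delta_k-\phi(\tau_k+h)}{h}\le\lambda_k\le\frac{\phi(\tau_k-h)-\bar\phi_k+\delta_k}{h}.$$

Letting $k\to\infty$ and then $h\downarrow0$ shows that $\lambda_k\to-\phi'(\tau^*)>0$. Consequently $\bar\phi_k-\sigma=\lambda_k(\tau_{k+1}-\tau_k)\to0$, and $\phi(\tau^*)=\sigma$. The update can now be written as

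$$\lambda_ke_{k+1}=\epsilon_k+\big[\phi(\tau_k)-\phi(\tau^*)+\lambda_ke_k\big]=\epsilon_k+o(|e_k|),$$

which proves the equivalence. Finally, if $\delta_k\le\gamma_k|\bar\phi_k-\sigma|$ with $\gamma_k\to0$, then

$$\epsilon_k\le\gamma_k\big(\epsilon_k+|\phi(\tau_k)-\phi(\tau^*)|\big).$$

Since $\phi(\tau_k)-\phi(\tau^*)=O(|e_k|)$, it follows that $\epsilon_k=o(|e_k|)$. ∎

Like the statement it replaces, Theorem 3.2 assumes that the iterates converge. For global guarantees on a related iteration, which steps using the lower bound (3.2), see [2].

## References

[1] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, *Living on the edge: phase transitions in convex programs with random data*, Inf. Inference, 3 (2014), pp. 224–294.

[2] A. Y. Aravkin, J. V. Burke, D. Drusvyatskiy, M. P. Friedlander, and S. Roy, *Level-set methods for convex optimization*, Math. Program., 174 (2019), pp. 359–390. arXiv:1602.01506.

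[3] A. Y. Aravkin, J. V. Burke, and M. P. Friedlander, *Variational properties of value functions*, SIAM J. Optim., 23 (2013), pp. 1689–1717. arXiv:1211.3724.

[4] L. M. Benveniste and J. A. Scheinkman, *On the differentiability of the value function in dynamic models of economics*, Econometrica, 47 (1979), pp. 727–732.

[5] E. van den Berg, *Convex optimization for generalized sparse recovery*, PhD thesis, University of British Columbia, 2009.

[6] E. van den Berg and M. P. Friedlander, *Probing the Pareto frontier for basis pursuit solutions*, SIAM J. Sci. Comput., 31 (2008), pp. 890–912.

[7] ——, *Sparse optimization with least-squares constraints*, Tech. Rep. TR-2010-02, Department of Computer Science, University of British Columbia, January 2010. A later version appeared in SIAM J. Optim., 21 (2011), pp. 1201–1229.

[8] D. P. Bertsekas, A. Nedić, and A. E. Ozdaglar, *Convex Analysis and Optimization*, Athena Scientific, 2003.

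[9] A. Clausen and C. Strub, *Reverse calculus and nested optimization*, J. Econom. Theory, 187 (2020), 105019.

[10] R. S. Dembo, S. C. Eisenstat, and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., 19 (1982), pp. 400–408.

[11] Z. Harchaoui, A. Juditsky, and A. Nemirovski, *Conditional gradient algorithms for norm-regularized smooth convex optimization*, Math. Program., 152 (2015), pp. 75–112. arXiv:1302.2325.

[12] P. Milgrom and I. Segal, *Envelope theorems for arbitrary choice sets*, Econometrica, 70 (2002), pp. 583–601.

[13] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.
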